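\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\obS}{\overline{\boldsymbol{\Sigma}}}
\newcommand{\BG}{\mathsf{BG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ber}{Ber}
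\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Gaussian ICA with Graded Sparsity:\\ Polynomial-Time Recovery up to the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian ICA asks for a sparse mixing matrix $\bA\in\R^{r\times s}$, $r\le s$, given only the second moments of $X=\bA S$. Abrahamsen and Rigollet solved this problem for random matrices of density $\theta\ll s^{-1/2}$ and asked about matrices with a constant fraction of nonzero entries. Counting parameters permits densities of order $r/s$. We show that polynomial-time algorithms reach this bound when the rows of $\bA$ vary enough in sparsity. If the row densities are spread uniformly over $[0,\theta]$, we recover $\bA$ for $\theta\le r/s^{1+\delta}$ from a number of samples that is information-theoretically optimal up to logarithmic factors. If their distribution has a heavier lower tail and lies above the Donoho--Tanner curve, we exactly recover overcomplete matrices with a constant fraction of nonzero entries. For a lower tail of index $a$ we show that the polynomial-time sample complexity is $(s\theta)^2/(r\theta)^{\min\{1,2/(a+1)\}}$ up to a factor $s^{o(1)}$, in the polynomially overcomplete regime where this quantity is polynomially smaller than $s$. The lower bound is unconditional for $a\le1$. For $a>1$, which includes the original model, it assumes the multipartite planted clique conjecture.
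\end{abstract}

\section{Introduction}

In independent component analysis (ICA), $r$ sensors record linear mixtures
\[X=\bA S\]
of $s$ independent sources, and one wants to learn the mixing matrix $\bA\in\R^{r\times s}$. Classical methods use higher moments, and these carry no information when the sources are Gaussian \cite{Com}. The data then determine only $\bA\bA^\top$, so $\bA$ must be singled out among the factors of this matrix by its structure. We consider sparse mixing matrices in the square and overcomplete regimes $r\le s$.

Two scales govern this problem. A matrix of density $\theta$ has $rs\theta$ parameters and its covariance has about $r^2/2$, which gives the \emph{counting bound} $\theta\lesssim r/s$. On the other hand, two sensors share about $s\theta^2$ sources. For $\theta\gg s^{-1/2}$ a typical covariance is therefore a sum of many products, none of which stands out. For square matrices these scales correspond to $s$ and to $\sqrt s$ sources per sensor. This paper is about efficient recovery between them.

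\paragraph{Previous work.}
Abrahamsen and Rigollet \cite{AR} gave a combinatorial algorithm for Bernoulli--Gaussian matrices with $\theta\le cs^{-1/2}$. Up to logarithms it takes $s^6\theta^8+s^2\theta^2$ samples. They observed that the parameter count leaves room for a constant fraction of nonzero entries, and they posed the problem of finding weaker assumptions under which $\bA$ can be estimated from second moments.

Later work gives conditions on the support under which $\bA$ is identifiable \cite{Ng,Stu}, but no polynomial-time guarantee for finding an unknown support. Efficient algorithms for sparse Boolean Gram matrices \cite{Che} and for dictionary learning \cite{SWW,AGM}, including algorithms that pass the square-root scale \cite{AV}, need more rows than columns. We know of no earlier efficient algorithm for overcomplete Gaussian ICA with unknown random support and $\theta\gg s^{-1/2}$.

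\paragraph{Our contribution.}
In the ensemble of \cite{AR}, all sensors hear nearly the same number of sources. We drop this assumption, and find that the answer depends on one number: the index $a$ of the lower tail of the row densities. For $a\le1$, which includes the uniform distribution, a polynomial-time algorithm attains the information-theoretic exponents for both the density and the sample size. For $a<1$ we also handle a constant fraction of nonzero entries, which gives an algorithmic answer to the question of \cite{AR}. For $a>1$ we match our algorithm with a reduction from planted clique. In the model of \cite{AR} itself, the resulting sample complexity is $s^2\theta^2$.

The algorithm uses a feature of \cite{AR} that dictionary learning lacks. A very sparse matrix can be read off its covariance even if it has only about $\sqrt s$ rows. We can therefore find all $s$ columns on a small set of the sparsest rows. These rows then act as a known measurement matrix for somewhat denser rows, those for still denser ones, and so on. No source needs a sensor of its own.

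\paragraph{Notation.}
Put $L=\log s$, and let $[x]$ be the set of row indices $i\le x\wedge r$. We write $|\cdot|_p$ for entrywise norms, $|v|_0$ for the size of the support, and $\|\cdot\|$ for the operator norm. Restrictions to a set $P$ of rows are written $v(P)$ and $\bA(P\times\cdot)$. The matrix $\bA$ has rows $\rho_i$ and columns $\ba_j$, and $I_j=\supp\ba_j$. Limits are taken as $s\to\infty$, and \emph{with high probability} means with probability $1-o(1)$. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters $a,\delta,c_0,\gamma,Q$ introduced below.

\section{Statistical model}

We observe $n$ independent copies of $X=\bA S+N$, where $S\sim\cN(0,\bI_s)$ and $N\sim\cN(0,\bD_\sigma)$ are independent and $\bD_\sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ is unknown. The covariance of $X$ is
\[\bSigma=\bA\bA^\top+\bD_\sigma .\]

\begin{definition}
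Fix $a\in(0,\infty]$ and $c_0\ge1$, and let $r\le s$ and $\theta\le1$. We write $\bA\sim\BG_a(r,s,\theta)$ if $A_{ij}=B_{ij}\xi_{ij}$, where the variables $B_{ij}\sim\Ber(\theta_i)$ and $\xi_{ij}\sim\cN(0,1)$ are all independent, and
\[c_0^{-1}\,\theta\,(i/r)^{1/a}\le\theta_i\le c_0\,\theta\,(i/r)^{1/a},\qquad i=1,\dots,r.\]
We call this the \emph{graded Bernoulli--Gaussian ensemble} of index $a$.
\end{definition}

A fraction of order $x^a$ of the rows have density below $x\theta$. The uniform profile has $a=1$, and the ensemble of \cite{AR} has $a=\infty$. In all cases the overall density is of order $\theta$. Algorithms know the parameters of the ensemble, but they receive the rows in an unknown fixed order. The noise may be as strong as the signal: we assume only that $\sigma_i^2\le1+s\theta_i$.

\begin{definition}[\cite{AR}]
Let $d(\hat\bA,\bA)=\min_U|\hat\bA U-\bA|_\infty$, where $U$ ranges over the signed permutation matrices.
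\end{definition}

\paragraph{Relation to compressed sensing.}
If the rows in a set $P$ are known and $i\notin P$, then $\bSigma(P\times\{i\})=\bA(P\times\cdot)\rho_i$ consists of $|P|$ linear measurements of $\rho_i$. With Gaussian measurements, $\ell_1$ minimization recovers a vector of density $p$ in $\R^s$ from about $s\psi(p)$ of them, where
\begin{equation}\label{psi}
\psi(p)=\inf_{\tau\ge0}\big\{p(1+\tau^2)+(1-p)\,\E(|\xi|-\tau)_+^2\big\},\qquad\xi\sim\cN(0,1),
\end{equation}
is the Donoho--Tanner curve \cite{DT,ALMT}. The function $\psi$ is continuous and increasing. The choice $\tau^2=2\log(1/p)$ gives $\psi(p)\le2p\log(e/p)$.

The idea that an easy part of a problem can start a wave of decoding comes from irregular codes \cite{LMSS} and seeded compressed sensing \cite{Krz}. In those settings the measurement matrix is designed and known. Here it is the unknown, and every stage inherits the errors of the earlier ones.

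\section{Main results}

Define
\[n_*=\frac{(s\theta)^2}{(r\theta)^{1\wedge\frac2{a+1}}}.\]
Our first theorem assumes that, for some fixed $\delta>0$,
\begin{equation}\label{cond}
r\theta\ge L^6\qquad\text{and}\qquad n_*\le s^{1-\delta}.
\end{equation}
The second inequality interpolates between the counting bound and the condition of \cite{AR}:
\begin{center}
\begin{tabular}{lll}
\toprule
index & $n_*\le s$ means & $n_*$\\
\midrule
$a\le1$ & $\theta\le r/s$ & $s^2\theta/r$\\
$1<a<\infty$ & $\theta\le s^{-1/2}(r/\sqrt s)^{1/a}$ & $(s\theta)^2(r\theta)^{-2/(a+1)}$\\
$a=\infty$ & $\theta\le s^{-1/2}$ & $(s\theta)^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:samples}
Let $\bA\sim\BG_a(r,s,\theta)$ and assume \eqref{cond}. There is a polynomial-time algorithm which, given $n\ge n_*L^{16}$ samples, returns $\hat\bA$ such that $d(\hat\bA,\bA)\le1/L$ with high probability.
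\end{theorem}

For example, take $r=s$ and the uniform profile. Sensors may then hear up to $s^{1-\delta}$ sources, and the sample size is nearly linear in that number. The next theorem gives exact recovery and reaches constant density.

\begin{theorem}\label{thm:exact}
Let $\bA\sim\BG_a(r,s,\theta)$. Assume one of the following.
\begin{enumerate}[(A)]
\item Condition \eqref{cond} holds.
\item We have $a<1$, $\theta=1$, $r/s\to\gamma\in(0,1]$, $\sigma_i\le1$ and $\theta_i=Q(i/r)$, where $Q:[0,1]\to[0,1]$ is a fixed continuous, strictly increasing function with $Q(x)\asymp x^{1/a}$ and
\begin{equation}\label{match}
\psi(Q(x))<\gamma x\qquad\text{for all }x\in(0,1].
\end{equation}
\end{enumerate}
Then there is a polynomial-time algorithm for which the following holds with high probability over $\bA$. On every symmetric input $\obS$ with $|\obS-\bSigma|_\infty\le s^{-C}$, it returns $\hat\bA$ with
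\[d(\hat\bA,\bA)\le s^{C}|\obS-\bSigma|_\infty .\]
In particular, $\bA$ is recovered exactly from $\bSigma$, and to accuracy $\varepsilon<1$ from $s^{O(1)}/\varepsilon^2$ samples.
\end{theorem}

In case (B), the fraction of nonzero entries tends to $\int_0^1Q>0$. Such profiles exist at every aspect ratio. Indeed, by the bound on $\psi$ above, $Q(x)=\vartheta x^2$ satisfies \eqref{match} if $\vartheta\in(0,1)$ and $2\vartheta\log(e/\vartheta)<\gamma$. For square matrices the fraction can be made arbitrarily close to $\int_0^1\psi^{-1}$, which is numerically about $0.26$.

One of our lower bounds uses the $k$-\textsc{pc} conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB20}, in the following form.

\begin{conjecture}\label{pc}
Split $\kappa b$ vertices into $\kappa$ known parts of size $b$, where $\kappa=o(b)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, between $G(\kappa b,1/2)$ and the same graph with a clique planted on one uniformly random vertex from each part.
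\end{conjecture}

\begin{theorem}\label{thm:lower}
Let $\bA\sim\BG_a(r,s,\theta)$ with $c_0=1$, $\theta\le1/2$, $r\theta\ge L^6$ and $\bD_\sigma=0$. In each of the following cases, $d(\hat\bA,\bA)\le1/4$ cannot hold with high probability.
\begin{enumerate}[(i)]
\item $\theta\ge3r/s$, and $\hat\bA$ is any estimator based on $\bSigma$.
\item $r\le s/2$, and $\hat\bA$ is any estimator based on $n=o(s^2\theta/r)$ samples.
\item Conjecture \ref{pc} holds, $a\in(1,\infty]$, $r\vee n_*\le s^{1-\delta}$, $r\theta\ge s^\delta$, and $\hat\bA$ is computed in polynomial time from $n\le n_*s^{-\varepsilon}$ samples, where $\varepsilon>0$ is fixed.
\end{enumerate}
\end{theorem}

Coupling the parameters in theorems \ref{thm:samples} and \ref{thm:lower} gives the exact exponent.

\begin{corollary}
Let $c_0=1$, $r=\lfloor s^\beta\rfloor$ and $\theta=s^{-\alpha}$, where $0<\alpha<\beta<1$. Suppose that
\[\chi:=2(1-\alpha)-(\beta-\alpha)\big(1\wedge\tfrac2{a+1}\big)<1 .\]
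For every $\varepsilon>0$, consistent recovery in polynomial time is possible from $s^{\chi+\varepsilon}$ samples and impossible from $s^{\chi-\varepsilon}$ samples. The impossibility is unconditional for $a\le1$ and assumes conjecture \ref{pc} for $a>1$.
\end{corollary}

We prove theorems \ref{thm:samples} and \ref{thm:exact} in section \ref{sec:recovery}, and theorem \ref{thm:lower} in appendix \ref{app:lower}.

\section{Algorithm}\label{sec:alg}

We start with the algorithm of theorem \ref{thm:exact}, whose input is an accurate approximation $\obS$ of $\bSigma$. Put
\[p(t)=\theta(t/r)^{1/a},\qquad k(t)=s\,p(t),\qquad m(t)=t\,p(t).\]
Up to constants, $k(t)$ is the expected support size of row $t$, and $m(t)$ is that of a column within the first $t$ rows. Let $t_0$ be the least integer with $m(t_0)\ge L^6$. Then $t_0\le r$ and $m(t_0)\le2L^6$. We have the identity
\[k(t)=s\theta\,\big(m(t)/r\theta\big)^{1/(a+1)}.\]
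Using $m(t)\ge1$ if $a\ge1$, and $m(t)\le r\theta$ if $a<1$, we get
\begin{equation}\label{key}
L^6\le m(t)\le k(t),\qquad \frac{k(t)^2}{m(t)}=\frac{s\,k(t)}t\le n_*\qquad(t_0\le t\le r).
\end{equation}
Under the assumptions of either theorem there is a fixed $\delta'\in(0,1/4]$ with
\begin{equation}\label{seedcond}
k(t_0)^2\le s^{1-2\delta'} .
\end{equation}
This follows from \eqref{key} when \eqref{cond} holds. In case (B) the identity gives $k(t_0)^2\le CL^{12}s^{2a/(a+1)}$, and $a<1$. Define the constants $q=\lceil3/\delta'\rceil$ and $w=q^5+1$.

\paragraph{Step 1: sort.}
Let $P(t)$ consist of the $t$ rows with the smallest diagonal entries $\oS_{ii}$, with ties broken by the order of presentation. If $a=\infty$ we do not sort, and $P(t)$ consists of the first $t$ rows presented.

\paragraph{Step 2: seed.}
Join distinct $u,v\in P(t_0)$ if $|\oS_{uv}|\ge1/2$. For each clique $W$ of size $w$ in this graph, take its first element $u$ and compute
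\[y=\med_{\substack{v,v'\in W\setminus\{u\}\\ v\ne v'}}\frac{\oS_{uv}\oS_{uv'}}{\oS_{vv'}},\qquad
x_W(i)=\sqrt y\,\med_{v\in W\setminus\{u,i\}}\frac{\oS_{iv}}{\oS_{uv}}\quad(i\in P(t_0)).\]
Keep a maximal family of the vectors $x_W$ in which any two satisfy $|x-x'|_\infty\wedge|x+x'|_\infty\ge1/2$. They form the columns of $\hat\bA(P(t_0)\times\cdot)$. The medians of ratios are adapted from \cite{AR}, and the use of constant-size tuples in an overlap graph from \cite{AGM}.

\paragraph{Step 3: extend.}
Take the schedule $t_0<t_1<\dots<t_T=r$ of lemma \ref{lem:sharp}, and write $P_\ell=P(t_\ell)$ and $p_\ell=p(t_\ell)$. For $\ell=0,\dots,T-1$, estimate each row $i\in P_{\ell+1}\setminus P_\ell$ by the square-root Lasso \cite{BCW}:
\begin{equation}\label{lasso}
\hat\rho_i\in\argmin_{x\in\R^s}\ |x|_1+\Lambda_\ell\,\big|\hat\bA(P_\ell\times\cdot)x-\obS(P_\ell\times\{i\})\big|_2,\qquad\Lambda_\ell=L/\sqrt{p_\ell}.
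\end{equation}

The algorithm stops with failure if an expression is undefined or if step 2 does not produce $s$ columns. Step 2 takes time $s^{w+O(1)}$, and step 3 solves at most $r$ convex programs. We treat these as solved exactly. They can be solved to any exponentially small accuracy in polynomial time.

\section{Finite sample case}\label{sec:finite}

Our analysis of \eqref{lasso} lets the error grow by a factor at each stage. With only about $n_*$ samples we cannot afford this. For theorem \ref{thm:samples} we use a different extension step. It passes on only the signs of the large entries and one normalization per column, so that errors add up and do not multiply.

Split the samples into $\lceil3L\rceil$ batches of equal size $n'$. Run steps 1 and 2 on the empirical covariances of the first and second batch. Set $t_{\ell+1}=2t_\ell\wedge r$ and $P_\ell=P(t_\ell)$.

\paragraph{Step 3$'$: extend by signs.}
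At stage $\ell$, let $\obS$ be the empirical covariance of a fresh batch. For each column $j$ define $\varphi_j\in\R^{P_\ell}$ by
\[\varphi_j(u)=\sgn(\hat A_{uj})\,\mathbf 1\{|\hat A_{uj}|\ge1/2\},\]
and set
\begin{equation}\label{signs}
\hat A_{ij}=\frac{\ip{\varphi_j}{\obS(P_\ell\times\{i\})}}{\ip{\varphi_j}{\hat\ba_j(P_\ell)}},\qquad i\in P_{\ell+1}\setminus P_\ell .
\end{equation}

Up to logarithms, the sampling error in \eqref{signs} has variance $k(t_\ell)^2/(m(t_\ell)n)$, and the interference from other columns has variance $k(t_\ell)/t_\ell$. By \eqref{key} these are at most $n_*/n$ and $n_*/s$ at every stage. This explains why $n_*$ controls both the sample size and the admissible density.

\section{Structure of the mixing matrix}

The first two lemmas hold under the assumptions of either theorem \ref{thm:samples} or theorem \ref{thm:exact}. We first collect size estimates and show that sorting is accurate up to a constant factor.

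\begin{lemma}\label{lem:reg}
There is a constant $H\ge1$ such that, with high probability, the following hold for all $t_0\le t\le r$, all rows $i$ and all columns $j\ne l$.
\begin{enumerate}[(a)]
\item $|\bA|_\infty\le C\sqrt L$, and both $|\rho_i|_0$ and $|\rho_i|_2^2$ are within $C(\sqrt{s\theta_iL}+L)$ of $s\theta_i$.
\item If $|\oS_{uu}-\Sigma_{uu}|\le1+\Sigma_{uu}/2$ for all $u$, then $[t/H]\subset P(t)\subset[Ht]$.
\item $|I_j\cap[Ht]|\le Cm(t)$, and at least $cm(t)$ rows $u\in[t/H]$ have $|A_{uj}|\ge1$.
\item $|I_j\cap I_l\cap[Ht]|\le C(m(t)p(t)+L)$.
\item $\|\bA([Ht]\times\cdot)\|^2\le CL^2k(t)$.
\end{enumerate}
\end{lemma}

The next lemma describes the seed. Let $J_j=I_j\cap[Ht_0]$. Following \cite{AR}, for $i\in[Ht_0]$ put
\[C_{j,i}=\{u\in J_j\setminus\{i\}:\ u,i\in J_l\text{ for some }l\ne j\}.\]
Whether or not $i$ belongs to $J_j$, we then have
\begin{equation}\label{clean}
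\Sigma_{iu}=A_{ij}A_{uj}\qquad\text{for all }u\in J_j\setminus(C_{j,i}\cup\{i\}).
\end{equation}

\begin{lemma}\label{lem:cliques}
With high probability, $|J_j\cap J_l|<q$ for all $j\ne l$, and $|C_{j,i}|<q^2$ for all $j$ and all $i\in[Ht_0]$. Moreover, if $W\subset[Ht_0]$ has size $w$ and any two of its rows have intersecting supports, then $W\subset J_j$ for some $j$.
\end{lemma}

The last lemma says that each new row is a sharp minimizer of the noiseless version of \eqref{lasso}.

\begin{lemma}\label{lem:sharp}
Under the assumptions of theorem \ref{thm:exact} there is an explicit deterministic schedule with $T=O(\log L)$ and $\sum_{\ell<T}\log(1/p_\ell)=O(L)$ such that the following holds with high probability. Whenever $|\obS-\bSigma|_\infty\le1$, $\ell<T$ and $i\in P_{\ell+1}\setminus P_\ell$, all $h\in\R^s$ satisfy
\begin{equation}\label{sharp}
|\rho_i+h|_1-|\rho_i|_1+\Lambda_\ell|\bA(P_\ell\times\cdot)h|_2\ge\mu_\ell|h|_2,\qquad\mu_\ell=p_\ell^2\sqrt s/L .
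\end{equation}
\end{lemma}

The three lemmas are proved in appendix \ref{app:structure}.

\section{Proof of recovery}\label{sec:recovery}

Throughout this section we work on the events of lemmas \ref{lem:reg} and \ref{lem:cliques}.

\begin{lemma}\label{lem:seed}
Suppose that $[t_0/H]\subset P(t_0)\subset[Ht_0]$ and that $|\oS_{uv}-\Sigma_{uv}|\le\eta\le1/L$ for all distinct $u,v\in P(t_0)$. Then step 2 returns $s$ columns, and they agree with $\bA(P(t_0)\times\cdot)$ up to a signed permutation and an entrywise error of $C\sqrt L\,\eta$.
\end{lemma}

\begin{proof}
Adjacent rows have $\Sigma_{uv}\ne0$, so their supports intersect. By lemma \ref{lem:cliques}, every clique $W$ used in step 2 lies in some $J_j$. Write $x=\ba_j$, and call a pair of rows \emph{clean} if \eqref{clean} applies to it. Each row forms unclean pairs with fewer than $q^2$ other elements of $J_j$.

Inside $W$ all off-diagonal entries of $\obS$ have modulus at least $1/2$. Hence $\oS_{vv'}=x(v)x(v')(1+O(\eta))$ for clean pairs in $W$. Among the $(w-1)(w-2)$ terms that define $y$, at most $3q^2(w-1)$ involve an unclean pair. This is fewer than half, so $y=x(u)^2(1+O(\eta))$. Likewise, all but at most $2q^2$ of the terms that define $x_W(i)$ equal
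\[\frac{x(i)}{x(u)}(1+O(\eta))+O(\eta).\]
It follows that $x_W(i)=\sgn(x(u))\,x(i)+O(\eta|\bA|_\infty)$ for every $i\in P(t_0)$.

Conversely, each column $j$ has at least $cL^6$ entries of modulus at least $1$ in $P(t_0)$. A greedy choice among these rows gives $w$ rows that are pairwise clean, and they form a clique. So every column is found. Finally, let $l\ne j$. Since $|J_j\cap J_l|<q$, some $u\in P(t_0)$ has $|A_{uj}|\ge1$ and $A_{ul}=0$. Up to sign, estimates of distinct columns are therefore at distance at least $1-o(1)$, and estimates of the same column are at distance $o(1)$. Exactly one estimate of each column is kept.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:exact}]
Let $\eta=|\obS-\bSigma|_\infty$. Lemma \ref{lem:seed} applies by lemma \ref{lem:reg}(b), and we reorder and re-sign the columns of $\hat\bA$ as it prescribes. Let $e_\ell$ be the Frobenius norm of $E=(\hat\bA-\bA)(P_\ell\times\cdot)$. Then $e_0\le Cs\sqrt L\,\eta$.

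Suppose that $\Lambda_\ell e_\ell\le\mu_\ell/2$. Take $i\in P_{\ell+1}\setminus P_\ell$, and put $h=\hat\rho_i-\rho_i$ and $z=(\obS-\bSigma)(P_\ell\times\{i\})$. The residual in \eqref{lasso} at $x=\rho_i$ is $E\rho_i-z$. Comparing the objective at $\hat\rho_i$ and at $\rho_i$, and using \eqref{sharp}, gives
\begin{align*}
0&\ge|\rho_i+h|_1-|\rho_i|_1+\Lambda_\ell|\bA(P_\ell\times\cdot)h|_2-\Lambda_\ell|Eh|_2-2\Lambda_\ell|E\rho_i-z|_2\\
&\ge\tfrac12\mu_\ell|h|_2-2\Lambda_\ell|E\rho_i-z|_2 .
\end{align*}
Summing the squares of the resulting bounds over $i$ yields
\[e_{\ell+1}\le e_\ell+\frac{4\Lambda_\ell}{\mu_\ell}\big(\|\bA\|e_\ell+s\eta\big).\]
By lemma \ref{lem:reg}(e), $\|\bA\|\le CL\sqrt s$. Hence
\[e_{\ell+1}+s\eta\le CL^3p_\ell^{-5/2}(e_\ell+s\eta).\]
The product of these factors over all stages is $s^{O(1)}$, by the two properties of the schedule. Also $\Lambda_\ell/\mu_\ell\le s^{O(1)}$. So if $\eta\le s^{-C}$ with $C$ large, induction shows that $\Lambda_\ell e_\ell\le\mu_\ell/2$ at every stage and that $e_T\le s^C\eta$. The statement about samples follows from \eqref{cov}, because $|\bSigma|_\infty\le Cs$.
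\end{proof}

\paragraph{Recovery from few samples.}
In step 3$'$ the vectors $\varphi_j$ depend on the earlier rows in a complicated way. We use only their supports, their signs and their independence of the new row.

\begin{proof}[Proof of theorem \ref{thm:samples}]
We have $n'\ge cn_*L^{15}$. By \eqref{cov}, the first batch satisfies the hypothesis of lemma \ref{lem:reg}(b) with high probability. Rows in $[Ht_0]$ have $\Sigma_{uu}\le Ck(t_0)$. By \eqref{cov} and \eqref{key}, lemma \ref{lem:seed} therefore applies to the second batch with
\[\eta=Ck(t_0)\sqrt{L/n'}\le C\sqrt{L^7n_*/n'}\le CL^{-4}.\]
Align the columns of $\hat\bA$ with those of $\bA$, and put $\varepsilon=L^{-3}$. We show by induction that
\begin{equation}\label{inv}
\hat A_{uj}=e^{b_{uj}}A_{uj}+z_{uj},\qquad|b_{uj}|\le3\ell\varepsilon,\quad|z_{uj}|\le\varepsilon\qquad(u\in P_\ell,\ j\le s).
\end{equation}
There are at most $2L$ stages, so this gives $d(\hat\bA,\bA)\le CL\varepsilon|\bA|_\infty+\varepsilon\le1/L$. The case $\ell=0$ is lemma \ref{lem:seed}.

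Assume \eqref{inv} for $\ell$, and abbreviate $p,k,m$ for $p(t_\ell),k(t_\ell),m(t_\ell)$. Fix $j$ and $i\in P_{\ell+1}\setminus P_\ell$. Since $i\le2Ht_\ell$, we have $\theta_i\le Cp$ and $\Sigma_{ii}\le Ck$. By \eqref{inv}, the support of $\varphi_j$ lies in $I_j$ and contains every $u\in P_\ell$ with $|A_{uj}|\ge1$. Put $v=\bA(P_\ell\times\cdot)^\top\varphi_j$ and $Z=\ip{\varphi_j}{\hat\ba_j(P_\ell)}$. Lemma \ref{lem:reg} gives
\begin{equation}\label{vbounds}
Z\ge cm,\quad|\varphi_j|_2^2\le Cm,\quad|v|_2^2\le CL^2km,\quad\max_{l\ne j}|v(l)|\le C\sqrt L\,(mp+L).
\end{equation}
Because $i\notin P_\ell$, the matrix $\bD_\sigma$ does not contribute to $\bSigma(P_\ell\times\{i\})$. Thus \eqref{signs} reads
\begin{equation}\label{three}
\hat A_{ij}=\frac{v(j)}ZA_{ij}+\frac1Z\sum_{l\ne j}v(l)A_{il}+\frac1Z\ip{\varphi_j}{(\obS-\bSigma)(P_\ell\times\{i\})}.
\end{equation}

\emph{The scale.} For $u\in\supp\varphi_j$ we have $|\hat A_{uj}|\ge1/2$, so $e^{b_{uj}}A_{uj}/\hat A_{uj}\in[1-2\varepsilon,1+2\varepsilon]$. The number $v(j)/Z$ is a weighted average of the ratios $A_{uj}/\hat A_{uj}$ over these rows. Hence $v(j)/Z=e^b$ with $|b|\le3(\ell+1)\varepsilon$.

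\emph{The interference.} Sorting makes $v$ depend on $\rho_i$. To remove this dependence, run the algorithm with row $i$ deleted and with the same numbers $t_0,\dots,t_\ell$. Each of the at most $s$ vectors $v$ produced at stage $\ell$ of this run is independent of $\rho_i$. Apply \eqref{bern} to each of them, with each possible coordinate $j$ omitted. A union bound over these choices and over $i$ and $\ell$ has total failure probability $O(Ls^{-2})$. When $i\notin P_\ell$, the two runs have the same sets $P_0,\dots,P_\ell$ and produce the same vectors. By \eqref{vbounds}, the modulus of the second term in \eqref{three} is thus at most
\[\frac Cm\Big(\sqrt{pL}\,|v|_2+L\max_{l\ne j}|v(l)|\Big)\le CL^{3/2}\Big(\sqrt{k/t_\ell}+p+L/m\Big)\le CL^{-7/2}.\]
Here we used $p\le k/t_\ell\le n_*/s\le s^{-\delta}$ and $m\ge L^6$.

\emph{The sampling error.} Condition on $\bA$ and on the earlier batches. The variance of $\ip{\varphi_j}{X(P_\ell)}$ is $|v|_2^2+\sum_u\varphi_j(u)^2\sigma_u^2\le CL^2km$, and that of $X(i)$ is at most $Ck$. By \eqref{cov}, a union bound and \eqref{key}, the modulus of the third term in \eqref{three} is at most
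\[C\sqrt{L^3k^2/(mn')}\le C\sqrt{L^3n_*/n'}\le CL^{-6}.\]

The last two bounds sum to at most $\varepsilon$. This proves \eqref{inv} for $\ell+1$.
\end{proof}

\section{Conclusion and future directions}

The square-root scale is not a general obstacle to efficient Gaussian ICA. A uniform spread of the row densities removes it and allows a statistically optimal sample size up to logarithms. A slightly wider spread allows a constant fraction of nonzero entries. The upper bounds use the law of the sources only through \eqref{cov}, so they also hold for every centered isotropic subgaussian vector $S$.

Three questions remain open here. The exponent of our running time is large because step 2 enumerates cliques, whereas the algorithm of \cite{AR} is fast in its range. We have shown that \eqref{match} is sufficient, but not that it is necessary. Finally, theorem \ref{thm:lower}(iii) concerns finite samples. It does not decide whether the exact covariance can be factored efficiently when $a>1$ and $n_*\gg s$.

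\appendix

\section{Proofs of structural properties}\label{app:structure}

\begin{proof}[Proof of lemma \ref{lem:reg}]
Part (a) follows from the Gaussian tail bound, Bernstein's inequality and a union bound.

For (b), if $a=\infty$ we may label the rows in their order of presentation and take $H=1$. If $a<\infty$, then (a) and the bound on $\sigma_i$ give
\[ck(i)-CL\le\oS_{ii}\le Ck(i)+CL.\]
Recall that $k(t)\ge L^6$ and $k(Ht)=H^{1/a}k(t)$. For a large constant $H$, every row $i\le t$ is therefore sorted before every row $i'>Ht$, and every row $i\le t/H$ before every row $i'\ge t$. This gives both inclusions.

The counts in (c) and (d) are sums of independent indicators. Their means are of order $m(t)\ge L^6$ in (c) and at most $Cm(t)p(t)$ in (d). Both parts follow from the Chernoff bound and a union bound.

For (e), let $x_j=\ba_j([Ht])$. By (a) and (c), $|x_j|_2^2\le R:=CLm(t)$ for all $j$ with high probability. The matrices $x_jx_j^\top\mathbf 1\{|x_j|_2^2\le R\}$ are independent, and their expectations sum to at most $Ck(t)\bI$. By \eqref{chernoff}, their sum has norm at most $C(k(t)+LR)\le CL^2k(t)$ with probability $1-s^{-2}$. Take a union bound over $t$.
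\end{proof}

\begin{proof}[Proof of lemma \ref{lem:cliques}]
The rows in $[Ht_0]$ have density at most $p=Cp(t_0)$, and $\lambda:=sp^2\le Cs^{-2\delta'}$ by \eqref{seedcond}. Condition on $J_j$, and suppose that $|J_j|\le D:=CL^6$, as in lemma \ref{lem:reg}(c). For $l\ne j$,
\[\prob(|J_j\cap J_l|\ge q)\le(Dp)^q\le s^{-3}.\]
A set $J_l$ with $l\ne j$ contains $i$ and meets $J_j\setminus\{i\}$ with probability at most $Dp^2$. So $q$ or more of them do so with probability at most $(D\lambda)^q\le s^{-3}$. A union bound proves the first two claims.

Now let $W$ be as in the statement. If $|W\cap J_j|\ge q^2$ for some $j$, then $W\subset J_j$, because a row $i\in W\setminus J_j$ would have $C_{j,i}\supset W\cap J_j$. Otherwise each $J_j$ covers at most $q^4/2$ pairs of $W$. Then at least $w(w-1)/q^4=wq$ of the sets $J_j$ contain two rows of $W$. The columns are independent, so the probability that this happens for some $W$ is at most $s^w(w^2\lambda)^{wq}\le s^{-2w}$.
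\end{proof}

\paragraph{Sharpness for sparse measurements.}
The known rows are sparser than the vector that they measure, and their operator norm on sparse vectors is too large for a restricted isometry argument. We need only a lower bound, and we obtain it in the manner of the small-ball method \cite{Men}.

\begin{lemma}\label{lem:sparse}
There is a constant $c_1>0$ with the following property. Let $t_0\le t\le r$ and $p=p(t)$, and assume that $p\le c_1$ and $sp\le t$. Put $\bar k=\lfloor c_1t/\log(e/p)\rfloor$, and let $M$ consist of the rows $u$ with $t/(2H)<u\le t/H$. With probability at least $1-CL^{-6}$, all $x,h\in\R^s$ with $|x|_0\le\bar k$ satisfy
\[|x+h|_1-|x|_1+\frac L{\sqrt p}|Mh|_2\ge\frac{p^2\sqrt s}L|h|_2 .\]
\end{lemma}

\begin{proof}
The matrix $M$ has $t'\asymp t$ rows, each of density $\asymp p$, and $tp\ge L^6$. The function $f(h)=\E|Mh|_1/t'$ is a norm that is invariant under signed permutations. Jensen's inequality in the Bernoulli variables gives $f(h)\ge cp|h|_2$.

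Let $K$ be a set of $\bar k$ coordinates. Averaging over sign changes outside $K$ and over permutations inside $K$ shows that $f(h)\ge f(\mathbf 1_K)|h(K)|_1/\bar k$. For a binomial variable $Y$ with mean $y$, H\"older's inequality gives $\E\sqrt Y\ge(\E Y)^{3/2}(\E Y^2)^{-1/2}\ge y/\sqrt{1+y}$. Hence $f(\mathbf 1_K)\ge c\bar kp/\sqrt{1+\bar kp}$, and
\begin{equation}\label{head}
|h(K)|_1\le Rf(h),\qquad R:=C\sqrt{1+\bar kp}\,/p .
\end{equation}

Let $V=\{h:f(h)=1,\ |h|_1\le3R\}$. We claim that, with the stated probability, $|Mh|_1\ge t'/2$ on $V$. Assume that $V$ is nonempty and put $Z=\min_V|Mh|_1/t'$. By symmetrization and contraction \cite[Chapter 11]{BLM},
\[\E Z\ge1-\frac2{t'}\,\E\max_{h\in V}\ip gh,\]
where $g$ is the sum of the rows of $M$ with independent random signs. Bernstein's inequality gives $\prob(|g(j)|>y)\le2\exp(-c\min\{y^2/(tp),y\})$. With $\tau=C\sqrt{tp\log(e/p)}\le tp$, integration yields $\E(|g(j)|-\tau)_+^2\le tp^4$. On $V$ we have $|h|_2\le C/p$ and
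\[\ip gh\le\tau|h|_1+\big|(|g|-\tau)_+\big|_2\,|h|_2 .\]
Therefore
\[\frac2{t'}\,\E\max_{h\in V}\ip gh\le C\sqrt{\log(e/p)\Big(\frac1{tp}+\frac{\bar k}t\Big)}+Cp\sqrt{s/t}\le C\sqrt{c_1}+o(1).\]
For small $c_1$ we obtain $\E Z\ge3/4$.

Let $h^*$ attain the minimum $Z$. Replacing one row by an independent copy $\rho'$ increases $Z$ by at most $|\ip{\rho'}{h^*}|/t'$, and $\E\ip{\rho'}{h^*}^2\le C/p$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var Z\le C/(tp)\le CL^{-6}$. The claim follows from Chebyshev's inequality.

By \eqref{head}, $|x+h|_1-|x|_1\ge|h|_1-2Rf(h)$. If $|h|_1>3Rf(h)$, this is at least $Rf(h)$. Otherwise the claim and the bound $R\le C\sqrt{t/p}$ give
\[\frac L{\sqrt p}|Mh|_2\ge\frac{L\sqrt{t'}}{2\sqrt p}f(h)\ge3Rf(h).\]
In both cases the left side of the asserted inequality is at least $Rf(h)\ge c\sqrt{\bar kp}\,|h|_2$. Since $t\ge sp$, we have $\bar k\ge csp^2$, and the lemma follows.
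\end{proof}

\begin{proof}[Proof of lemma \ref{lem:sharp}]
Adding rows only increases the left side of \eqref{sharp}. It is therefore enough to prove \eqref{sharp} with a deterministic subset of $P_\ell$ in place of $P_\ell$. By lemma \ref{lem:reg}, $P_\ell$ contains $[t_\ell/H]$, and each row in $P_{\ell+1}$ has at most $Ck(t_{\ell+1})$ nonzero entries.

\emph{Case (A).} Take $t_{\ell+1}=\lceil s^{\delta(a\wedge1)/2}t_\ell\rceil\wedge r$. There are $O(1)$ stages, and $p_\ell\ge1/s$. By \eqref{key}, $sp_\ell\le s^{-\delta}t_\ell$ and $k(t_{\ell+1})\le Cs^{-\delta/2}t_\ell$. So lemma \ref{lem:sparse} applies at every stage.

\emph{Case (B), early stages.} Put $x_\ell=t_\ell/r$, so that $p_\ell=x_\ell^{1/a}$. Fix $a'\in(a,1)$ and a small constant $x_*>0$. As long as $x_\ell\le x_*$, take $t_{\ell+1}=\lceil rx_\ell^{a'}\rceil$. Then $k(t_{\ell+1})\le Csx_\ell^{a'/a}$, while the number $\bar k$ of lemma \ref{lem:sparse} is at least $csx_\ell/\log(e/x_\ell)$. Since $a'/a>1$, that lemma applies if $x_*$ is small enough. The numbers $\log(1/x_\ell)$ decrease at least geometrically. So there are $O(\log L)$ such stages, the sum of $\log(1/p_\ell)$ over them is $O(L)$, and their failure probabilities sum to $o(1)$.

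\emph{Case (B), late stages.} By \eqref{match} and compactness, there is a constant $\Delta>0$ such that
\begin{equation}\label{margin}
\psi\big(Q((x+2\Delta)\wedge1)\big)<\gamma(x-3\Delta)\qquad\text{for all }x\in[x_*,1].
\end{equation}
Once $x_\ell>x_*$, take $t_{\ell+1}=\lfloor t_\ell+\Delta r\rfloor\wedge r$. This adds $O(1)$ stages. By lemma \ref{lem:reg}(a), $\oS_{ii}/s=Q(i/r)+o(1)$ uniformly in $i$. As $Q$ is continuous and strictly increasing, $[t-\Delta r]\subset P(t)\subset[t+\Delta r]$ for all $t$. So $P_\ell$ contains the rows $u$ with $\Delta r<u\le t_\ell-\Delta r$, and we let $M$ be the matrix that they form. Every new row satisfies $t_\ell-\Delta r<i\le t_\ell+2\Delta r$.

Fix an index $i$ in this range and condition on $\rho_i$, which is independent of $M$. With $\pi=Q((x_\ell+2\Delta)\wedge1)$, we may assume that $|\rho_i|_0\le(\pi+o(1))s$. Let $\partial$ be the subdifferential of $|\cdot|_1$ at $\rho_i$, and put
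\[G(h)=\max_{z\in\partial}\ip zh,\qquad\Omega=\{h:\ |h|_2=1,\ G(h)\le\sqrt s/L\}.\]
By convexity, $G(h)\le|\rho_i+h|_1-|\rho_i|_1$. Let $\tau$ attain the infimum in $\psi(\pi)$. It is bounded, since $\pi\tau^2\le1$ and $\pi\ge Q(x_*)$. For $g\sim\cN(0,\bI_s)$ and $h\in\Omega$ we have $\ip gh\le\operatorname{dist}(g,\tau\partial)+\tau\sqrt s/L$. Moreover,
\[\E\operatorname{dist}(g,\tau\partial)^2=|\rho_i|_0(1+\tau^2)+(s-|\rho_i|_0)\,\E(|\xi|-\tau)_+^2\le(\psi(\pi)+o(1))s .\]
The matrix $M$ has $t'=(\gamma(x_\ell-2\Delta)+o(1))s$ rows. If $\Omega$ is nonempty, \eqref{margin} now gives $\sqrt{t'}-\E\max_\Omega\ip gh\ge c\sqrt s$.

All rows of $M$ have density at least $Q(\Delta)>0$. After row $u$ is divided by $\sqrt{\theta_u}$, the matrix satisfies the assumptions of theorem \ref{thm:OT}. Hence $|Mh|_2\ge c\sqrt s$ on $\Omega$ with probability $1-O(s^{-2})$. We have $G(h)\ge-\sqrt s$ on the unit sphere and $\Lambda_\ell\ge L$. Thus $G(h)+\Lambda_\ell|Mh|_2\ge\sqrt s/L\ge\mu_\ell$ for every unit vector $h$, whether or not it lies in $\Omega$. Homogeneity and a union bound over $i$ and $\ell$ give \eqref{sharp}.
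\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of theorem \ref{thm:lower}(i) and (ii)]
With high probability, for all $j\ne l$ there is a row $i<r$ with $|A_{ij}|\ge1$ and $A_{il}=0$. On this event, replacing the last row $\rho$ by $\rho'$ gives a matrix $\bA'$ with $d(\bA,\bA')\ge1\wedge|\rho-\rho'|_\infty$. In each case we construct such an $\bA'$ that has the same law as $\bA$ and satisfies $|\rho-\rho'|_\infty\ge1$ with high probability. We also show that the total variation distance between the laws of the data under $\bA$ and $\bA'$ tends to zero in probability. No estimate is within $1/4$ of both matrices, so the probability of success is at most $1/2+o(1)$.

(i) With high probability $|\rho|_0\ge2r$. Let $V$ be the space of vectors that are supported in $\supp\rho$ and orthogonal to $\rho_1,\dots,\rho_{r-1}$. Then $\dim V\ge|\rho|_0/2$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put $\rho'=\rho-2\Pi_V\rho$. This reflection preserves both $\bSigma$ and the law of $\bA$. With high probability, $|\rho-\rho'|_\infty\ge2|\Pi_V\rho|_2/\sqrt{|\rho|_0}\ge1$.

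(ii) Choose $j$ uniformly among the indices with $1\le|\rho(j)|\le2$, which exist with high probability. Obtain $\rho'$ by flipping the sign of this entry. This preserves the law of $\bA$. Let $\Pi$ project onto the span of the other rows. A sample is a function of $(\Pi S,X(r))$. Given $\Pi S$, the variable $X(r)$ is Gaussian with mean $\ip{\Pi\rho}S$ and variance $v=|\rho-\Pi\rho|_2^2$.

Given $\Pi$, the quadratic form $v$ has mean at least $s\theta/2$ and variance at most $5s\theta$. So with high probability $v$ and its analogue $v'$ are at least $s\theta/4$, and $|\rho|_2^2\le2s\theta$. We also have $|\Pi(\rho-\rho')|_2^2\le16\Pi_{jj}$ and $|v-v'|\le2|\rho|_2|\Pi(\rho-\rho')|_2$. The Kullback--Leibler divergence between the laws of $n$ samples is therefore at most
\[\frac n2\Big(\frac v{v'}-1-\log\frac v{v'}+\frac{|\Pi(\rho-\rho')|_2^2}{v'}\Big)\le\frac{Cn\,\Pi_{jj}}{s\theta}.\]
The index $j$ is uniform and independent of $\Pi$, so $\E\Pi_{jj}\le r/s$. The divergence thus tends to zero in probability, and Pinsker's inequality finishes the proof.
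\end{proof}

\paragraph{Reduction from planted clique.}
We hide the clique in one column of $\bA$ and generate the other columns ourselves. Step 1 below is the known reduction to sparse PCA \cite{BR,MW,GMZ,BBH}, and the rotation in step 2 is a form of the cloning in \cite{BBH,BB19}. The additional work is to produce the graded Bernoulli--Gaussian law at all scales at once, and to absorb the noise of sparse PCA into the other sources. As is customary, the reduction uses real arithmetic and exact sampling.

\begin{proof}[Proof of theorem \ref{thm:lower}(iii)]
The claim gets stronger as $\varepsilon$ decreases. After renaming $\varepsilon$, suppose that an algorithm succeeds with $n=\lfloor n_*s^{-8\varepsilon}\rfloor$, where $\varepsilon$ is small in terms of $\delta$ and $a$. Put $K=s\theta$ and $k_*=\sqrt{n_*}\le K$. Since $n_*\ge Ks/r$, we have $s^\delta\le K\le n_*s^{-\delta}$.

Let $b$ be a power of two within a factor $2$ of $k_*s^{-2\varepsilon}$, and let $J=\lfloor bs^{-2\varepsilon}\rfloor$. Then $J=o(b)$, $n=o(Jb)$, $K\le b^2\le s^{1-\delta}$ and $J\ge s^{\delta/2}$. We build a test for conjecture \ref{pc} with $2J$ parts of size $b$.

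\emph{Classes of rows.} For each $k=K2^{-\ell}\ge k_*s^{-\varepsilon}$, $\ell=0,1,\dots$, let class $k$ consist of the rows with $k/2<s\theta_i\le k$, and let $r_k$ be their number. If $a=\infty$ we use only the class $k=K$. Rows in a class are called \emph{heavy}, and the others \emph{light}.

For finite $a$ we have $r(k_*/K)^a=s/k_*\ge k_*s^\delta$. It follows that $r_k\ge2b$ for every class, and that the densities of the light rows sum to at most $s^{-(a+1)\varepsilon}$. For $a=\infty$ there are no light rows, and $r\ge s/k_*\ge2b$. In both cases a given column vanishes on the light rows with high probability.

\emph{Step 1: a spiked covariance.} Take the $Jb\times Jb$ adjacency matrix between the first $J$ and the last $J$ parts. Let $\phi$ be the standard Gaussian density and let $\mu=c/\sqrt L$. Independently replace each $1$ by a draw from $\cN(\mu,1)$, and each $0$ by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$. The expression in parentheses is positive for $x\le(\log2)/\mu$. So for small $c$, a fair bit becomes $\cN(0,1)$ up to $O(s^{-3})$ in total variation.

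Up to $o(1)$ in total variation, the matrix is now $\mu uu'^\top$ plus standard Gaussian noise. Here $u$ and $u'$ indicate the two halves of the clique, and $u=0$ if there is no clique. Multiply on the right by a Haar orthogonal matrix and keep $2n$ columns. Since $|u'|_2^2=J$ and $n=o(Jb)$, the second bound in \eqref{tv} applies. Up to $o(1)$, and given $u$, we obtain $2n$ independent samples of $\cN(0,\bI+vv^\top)$ with spike $v=\mu u/\sqrt b$. In the planted case, each of the $J$ parts carries exactly one nonzero entry of $v$. Steps 2 and 3 apply the same linear maps to all samples and add fresh noise to each.

\emph{Step 2: spreading the spike.} For class $k$, let $g_k$ be a power of two within a factor $2$ of $k/(bL^3)$, so that $1\le g_k\le b$. Put
\[y_k=r_kk/s,\qquad J_k=\lceil L^2y_k/g_k\rceil\le1+CL^5br_k/s,\qquad h_k=J_kg_k .\]
Then $bJ_k\le r_k$, and $\sum_kJ_k\le CL+CL^5br/s\le J$. We can therefore allocate $J_k$ parts to class $k$, disjointly for different classes. Split each of these parts into groups of size $g_k$, and apply an orthonormal Hadamard matrix to each group. Pad with independent standard Gaussians to $r_k$ coordinates, and permute the coordinates at random.

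The noise is still white. In the planted case, the spike in class $k$ is supported on a uniformly random set of size $h_k$. Its nonzero entries have modulus $\nu_k=\mu/\sqrt{bg_k}\ge cL/\sqrt k$.

\emph{Step 3: the law of a column.} For each row $i$ in class $k$, draw independent variables $B_i\sim\Ber\big(\frac{y_k}{h_k}\cdot\frac{s\theta_i}k\big)$ and $\xi_i\sim\cN(0,1)$, and put $\zeta_i=2B_i\xi_i/(\nu_k\sqrt{s\theta_i})$. With high probability $|\zeta_i|\le1$ for all $i$. Multiply coordinate $i$ by $\zeta_i$ and add $\cN(0,1-\zeta_i^2)$ noise. Call the resulting samples $Y_1,\dots,Y_{2n}$ and their spike $v$. Define $\ba_1(i)=\sqrt{s\theta_i}\,v(i)/2$ on heavy rows and $\ba_1(i)=0$ on light rows.

In the planted case, the nonzero entries of $\ba_1$ are independent standard Gaussians. Its support in class $k$ arises from two successive thinnings. The first gives an exchangeable set whose size has law $\Bin(h_k,y_k/h_k)$. By \eqref{tv}, this law is within $y_k/h_k+k/s\le2L^{-2}$ of $\Bin(r_k,k/s)$. Up to this error, the set contains each row independently with probability $k/s$. The second thinning lowers that probability to $\theta_i$. There are $O(L)$ classes and they are independent. Hence the law of $\ba_1$ is within $o(1)$ of that of a column of $\BG_a(r,s,\theta)$.

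\emph{Step 4: absorbing the noise.} Draw the other $s-1$ columns from the ensemble and collect them in $\bA'$. Let $\bD$ be diagonal, with entries $s\theta_i/4$ on heavy rows and $0$ on light rows. We claim that $\bA'\bA'^\top\succeq\bD$ with high probability.

By Markov's inequality, with high probability at least $3s/4$ of the columns vanish on the light rows. Condition on this set of columns. For $l$ in it, the vectors $z_l=(A_{il}/\sqrt{s\theta_i})_{i\text{ heavy}}$ are independent and satisfy $\E z_lz_l^\top=\bI/s$. We have $\E|z_l|_2^2\le r/s\le s^{-\delta}$, and $s\theta_i\ge s^{\delta/2}$ on heavy rows. Bernstein's inequality gives $|z_l|_2^2\le L^{-2}$ except with probability $\exp(-s^c)$. Truncation at this level therefore changes $\E z_lz_l^\top$ by $o(1/s)$. Now \eqref{chernoff} gives $\sum_lz_lz_l^\top\succeq\bI/4$ with high probability, which proves the claim.

Extend $Y_1,\dots,Y_n$ by zero to the light rows, multiply them by $\bD^{1/2}$, and add independent $\cN(0,\bA'\bA'^\top-\bD)$ vectors. The results are Gaussian with covariance $\ba_1\ba_1^\top+\bA'\bA'^\top$. In the planted case we have thus produced, up to $o(1)$ in total variation, a matrix $\bA\sim\BG_a(r,s,\theta)$ together with $n$ noiseless samples. Run the algorithm on these samples, with its polynomial time bound enforced, to obtain $\hat\bA$.

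\emph{Step 5: the test.} For each column $j$, normalize the vector $(\sgn(\hat A_{ij})\mathbf 1\{|\hat A_{ij}|\ge1/2\})_{i\text{ heavy}}$ to a unit vector $\omega_j$, skipping it if it is zero. Declare that there is a clique if, for some $j$,
\[\frac1n\sum_{t=n+1}^{2n}\ip{\omega_j}{Y_t}^2>1+\frac L{\sqrt n}.\]
Given $v$, the samples in this sum are independent of $\hat\bA$. If there is no clique, then $v=0$ and the test errs with probability at most $se^{-cL^2}+o(1)$.

If there is a clique, then with high probability some column $j$ of $\hat\bA$ is within $1/4$ of $\pm\ba_1$. The support of $\omega_j$ then has size at least $cr\theta$. On this support $|\ba_1(i)|\ge1/4$, and the signs of $\omega_j$ agree with those of $\pm\ba_1$. Thus $\ip{\omega_j}v^2\ge cr\theta/K=cr/s$. Since $n(r/s)^2\ge cs^{-8\varepsilon}r\theta\ge s^{\delta/2}$, the test detects the clique with high probability. Its running time is polynomial in $s$, and hence in $Jb$. This contradicts conjecture \ref{pc}.
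\end{proof}

\section{Concentration inequalities}

We use two consequences of Bernstein's inequality \cite[Theorem 2.10]{BLM}. Each holds with probability at least $1-s^{-5}$. For a fixed $v\in\R^s$,
\begin{equation}\label{bern}
|\ip v{\rho_i}|\le C\big(\sqrt{\theta_iL}\,|v|_2+L|v|_\infty\big).
\end{equation}
For $n\ge L$ independent copies of a centered Gaussian pair $(U,V)$,
\begin{equation}\label{cov}
\Big|\frac1n\sum_{t=1}^nU_tV_t-\E UV\Big|\le C\sqrt{\Var(U)\Var(V)\,L/n}.
\end{equation}

Let $M$ be a sum of independent positive semidefinite matrices of dimension at most $s$ and norm at most $R$, and suppose that $\mu_-\bI\preceq\E M\preceq\mu_+\bI$. The matrix Chernoff bounds \cite{Tro} give
\begin{equation}\label{chernoff}
\prob\big(\lambda_{\min}(M)\le\mu_-/2\big)\le se^{-\mu_-/(8R)},\qquad
\prob\big(\|M\|\ge y\big)\le s2^{-y/R}\quad(y\ge2e\mu_+).
\end{equation}

Let $U$ be uniform on the sphere of radius $\sqrt N$ in $\R^N$, and let $n\le N-4$. By \cite{BH} and \cite{DF},
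\begin{equation}\label{tv}
d_{\rm TV}\big(\Bin(N,p),\operatorname{Poi}(Np)\big)\le p,\qquad
d_{\rm TV}\big((U(1),\dots,U(n)),\cN(0,\bI_n)\big)\le\frac{2(n+3)}{N-n-3}.
\end{equation}

Finally, we use the following case of \cite[Theorem II]{OT}.

\begin{theorem}[Oymak and Tropp]\label{thm:OT}
Fix $\lambda,\varrho\in(0,1)$ and $\nu\ge1$. Let $\lambda s\le t\le s$, and let $M\in\R^{t\times s}$ have independent symmetric entries with variance $1$ and twelfth moments at most $\nu$. Let $\Omega$ be a nonempty closed subset of the unit sphere such that
\[\mathcal E:=\sqrt t-\E\max_{h\in\Omega}\ip gh\ge\varrho\sqrt t,\qquad g\sim\cN(0,\bI_s).\]
If $s$ is large enough in terms of $\lambda,\varrho,\nu$, then $\min_{h\in\Omega}|Mh|_2\ge\mathcal E/2$ with probability at least $1-Cs^{-2}$.
\end{theorem}

\end{document}
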